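# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL HALPERN-TYPE ALGORITHM WITH MEIR-KEELER CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Khamsi, Mewomo and Okeke stated two strong convergence theorems for inertial forward-backward algorithms with a Meir-Keeler contraction in Hilbert space. We give a short, self-contained proof of their Halpern-type theorem, under their control conditions, for well-defined iterates and every step size $0<\lambda\le 2\nu$, where $\nu$ is the constant of inverse strong monotonicity. The step-size bound is used tacitly in the original proof, and we show that it is sharp. Our argument rests on one descent inequality for the distance to the limit. It needs no preliminary proof of boundedness, no division into monotone and non-monotone cases, and no comparison with a second iteration. We also show that their other theorem, on a hybrid algorithm, is false as stated, and we prove a version with nested sets for the same step sizes.

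**Key Words and Phrases**: Inertial algorithm, forward-backward splitting, viscosity approximation, Meir-Keeler contraction, strong convergence.

**2020 Mathematics Subject Classification**: 47H05, 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. An operator $S:C\to H$ is $\nu$-inverse strongly monotone ($\nu$-ism), where $\nu>0$, if
$$\langle Sx-Sy,x-y\rangle\ge\nu\|Sx-Sy\|^2,\quad\forall x,y\in C.$$
Given such an $S$ and a maximal monotone operator $T:H\to2^H$, we consider the problem of finding $x\in C$ with
$$0\in(S+T)x.\tag{1.1}$$
Variational inequalities and split feasibility problems provide familiar instances. The solution set $\Gamma$ is the fixed point set of the forward-backward mapping
$$U=(I+\lambda T)^{-1}(I-\lambda S),\quad\lambda>0.\tag{1.2}$$

Halpern [5] obtained norm convergence to a fixed point by mixing a fixed anchor into each step. Moudafi [11] replaced the anchor by a contraction, and Suzuki [16] by a Meir-Keeler contraction. Inertial terms go back to Polyak [14] and, for monotone inclusions, to Alvarez and Attouch [1].

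Jolaoso, Khamsi, Mewomo and Okeke [7] combined these devices. For a Meir-Keeler contraction $f$, they studied the Halpern-type algorithm
$$x_{n+1}=\alpha_nx_n+\beta_nU\big(x_n+\theta_n(x_n-x_{n-1})\big)+\delta_nf(x_n).\tag{1.3}$$
They also studied a hybrid algorithm $x_{n+1}=P_{D_n\cap Q_n}f(x_n)$, where $D_n$ is a half-space obtained from a forward-backward step and
$$Q_n=\{z\in H:\langle f(x_n)-x_n,x_n-z\rangle\ge0\}.\tag{1.4}$$
Their Theorems 3.2 and 3.1, respectively, assert strong convergence to the fixed point of $P_\Gamma\circ f$.

Both statements need comment. First, they allow any $\lambda>0$, although the proofs use the nonexpansiveness of $U$, which is guaranteed only for $\lambda\le2\nu$. For every larger $\lambda$, algorithm (1.3) can diverge (Example 4.2). Second, the hybrid theorem fails even for small $\lambda$ (Example 4.3). We therefore take [7, Theorem 3.2], with $0<\lambda\le2\nu$, as the main theorem.

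Its proof in [7] first establishes boundedness, then derives recursions for the squared distance to the limit, and finally treats two cases according to whether this distance is eventually monotone. The last part uses a contraction constant $\rho$ at distances where it has not been established, and needs $1-2\rho>0$.

The shortest route we know in the literature has two stages. The first treats a constant anchor by means of boundedness, squared-distance recursions and scalar lemmas such as those of Xu [20], Maingé [9], Saejung and Yotkaew [15], or He and Yang [6]. Tan, Zhou and Li [18] argue in this way for an inertial scheme close to (1.3). See also Aoyama and Toyoda [2] and, for a recent finite-dimensional treatment with a related scalar lemma, Barros et al. [3]. The second stage passes to a Meir-Keeler contraction by comparing two iterations, as in Suzuki [16].

In this paper, we replace both stages by one inequality. Let $\bar x=P_\Gamma f(\bar x)$. Under the hypotheses of Theorem 3.2, for each $\varepsilon>0$ there is $c>0$ such that
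$$\|x_{n+1}-\bar x\|\le\max\{\|x_n-\bar x\|,\varepsilon\}-c\delta_n\quad\text{for all large }n.\tag{1.5}$$
Convergence then follows at once from $\sum\delta_n=\infty$. To prove (1.5), we take the inner product of (1.3) with a unit vector at the indices where (1.5) fails. The resulting estimate bounds the iterates at those indices and also supplies the contradiction.

Examining the indices at which descent fails is an idea found in [9, 15], and trapping a sequence in a small ball occurs in [16]. The simplification here comes from applying both directly to (1.5). We also prove the hybrid theorem, for $0<\lambda\le2\nu$, after replacing (1.4) by nested sets.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $F(V)$ for the fixed point set of a mapping $V$. Only the following textbook facts are used without proof. Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The resolvent $(I+\lambda T)^{-1}$ is defined on $H$ and is nonexpansive. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $x\in H$ and $z\in K$,
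$$\langle x-P_Kx,z-P_Kx\rangle\le0,\tag{2.1}$$
$$\|z-P_Kx\|^2\le\|x-z\|^2-\|x-P_Kx\|^2.\tag{2.2}$$

The three lemmas below are known. We prove them so that the whole argument can be checked here.

**Lemma 2.1.** *Let $\varepsilon>0$, and let $a_n,t_n\ge0$ with $\sum t_n=\infty$. If $a_{n+1}\le\max\{a_n,\varepsilon\}-t_n$ for all large $n$, then $a_n\le\varepsilon$ for all large $n$.*

*Proof.* For large $n$, the sequence drops by at least $t_n$ whenever $a_n>\varepsilon$, and this cannot continue forever. Once $a_n\le\varepsilon$, the same holds for $a_{n+1}$. ∎

**Definition 2.2.** [10] A mapping $f:C\to C$ is a *Meir-Keeler contraction* if for each $t>0$ there is $s>t$ such that $\|x-y\|<s$ implies $\|f(x)-f(y)\|<t$.

Letting $t$ decrease to $\|x-y\|$ shows that $f$ is nonexpansive. Part (i) of the next lemma is a form of [16, Proposition 2]. Part (ii) is a case of the theorem in [10], and our proof adapts the argument of Palais [13].

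**Lemma 2.3.** *Let $f$ be a Meir-Keeler contraction on $C$.*

(i) *For each $\varepsilon>0$ there is $r\in(0,1)$ such that*
$$\|f(x)-f(y)\|\le r\max\{\|x-y\|,\varepsilon\},\quad\forall x,y\in C.\tag{2.3}$$

(ii) *If $K\subset C$ is nonempty, closed and convex, then $P_K\circ f$ has exactly one fixed point.*

*Proof.* (i) Put $t=\varepsilon/2$ and choose $s>t$ such that $\|x-y\|\le s$ implies $\|f(x)-f(y)\|\le t$. Let $r=(s+t)/(2s)\in(\frac12,1)$ and $d=\|x-y\|$. If $d\le s$, then (2.3) holds because $t\le r\varepsilon$. If $d>s$, cut the segment $[x,y]$ into $k=\lfloor d/s\rfloor\ge d/(2s)$ pieces of length $s$ and a remainder. This gives
$$\|f(x)-f(y)\|\le kt+(d-ks)\le rd.$$

(ii) The mapping $g=P_K\circ f$ is nonexpansive and satisfies (2.3). Take $v_0\in C$, and put $v_{n+1}=g(v_n)$ and $a_n=\|v_n-g(v_n)\|$. For each $\varepsilon>0$ we have $a_{n+1}\le\max\{a_n,\varepsilon\}-(1-r)\varepsilon$, so $a_n\to0$ by Lemma 2.1. By (2.3) and the triangle inequality,
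$$\|x-y\|\le\max\Big\{\varepsilon,\ \frac{\|x-g(x)\|+\|y-g(y)\|}{1-r}\Big\},\quad\forall x,y\in C.$$
Since $\varepsilon$ is arbitrary, $g$ has at most one fixed point and $\{v_n\}$ is Cauchy. Its limit is fixed by $g$. ∎

Part (ii) of the last lemma includes Browder's demiclosedness principle, with the argument of Opial [12].

**Lemma 2.4.** (i) *If $0<\lambda\le2\nu$, then $U:C\to H$ is nonexpansive and $F(U)=\Gamma$.*

(ii) *If $V:C\to H$ is nonexpansive, then $F(V)$ is closed and convex. Moreover, $v_n\in C$, $v_n\rightharpoonup q$ and $v_n-Vv_n\to0$ imply $q\in F(V)$.*

*Proof.* (i) The resolvent is nonexpansive, and
$$\|(I-\lambda S)x-(I-\lambda S)y\|^2\le\|x-y\|^2-\lambda(2\nu-\lambda)\|Sx-Sy\|^2.$$
The equation $Ux=x$ means $x-\lambda Sx\in x+\lambda Tx$, which is (1.1).

(ii) A point $z\in C$ is fixed exactly when $\|Vx-z\|^2\le\|x-z\|^2$ for all $x\in C$ (for sufficiency, take $x=z$). Each of these inequalities is affine in $z$, so $F(V)$ is closed and convex. In the second assertion, $q\in C$ and $\|v_n-Vq\|\le\|v_n-q\|+o(1)$. Hence
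$$\|q-Vq\|^2=\lim_{n\to\infty}\big(\|v_n-Vq\|^2-\|v_n-q\|^2\big)\le0.\qquad∎$$

## 3. Main results

As in [7], $S$ and $f$ are given only on $C$, so a statement about the iterates presupposes that they are *well defined*: the points at which $S$ and $f$ are evaluated lie in $C$. This is automatic if $C=H$.

We keep the numbering of [7] and begin with the corrected hybrid algorithm. It is an inertial form of the shrinking projection method of Takahashi, Takeuchi and Kubota [17], which Kimura and Nakajo [8] combined with Meir-Keeler contractions. The outline of the proof is that of [7, 8], with the required case of Tsukada's theorem [19] proved directly. The main theorem, Theorem 3.2, does not depend on it.

**Theorem 3.1.** *Let $S:C\to H$ be $\nu$-ism and $T:H\to2^H$ maximal monotone, with $\Gamma\ne\emptyset$. Let $f$ be a Meir-Keeler contraction on $C$ and $0<\lambda\le2\nu$. Take $\theta_n\in[0,1)$, $\alpha_n\in(0,1)$ with $\liminf_n\alpha_n>0$, and $\gamma_n\in[\varepsilon_0,\frac12]$ with $\varepsilon_0>0$. Start from $x_0,x_1\in C=D_1=Q_1$ and $x_2=f(x_1)$, and suppose that the iteration*
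$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=(1-\alpha_n)y_n+\alpha_nUy_n,\\
D_n=\{z\in H:\gamma_n\|y_n-z_n\|^2\le\langle y_n-z_n,y_n-z\rangle\},\\
Q_n=D_{n-1}\cap Q_{n-1},\\
x_{n+1}=P_{D_n\cap Q_n}f(x_n),\quad n\ge2,
\end{cases}\tag{3.1}$$
*is well defined. Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Gamma\circ f$.*

The set $D_n$ is the one in [7], with its inequality rearranged. Only the definition of $Q_n$ has changed.

*Proof.* **Step I:** *The sets contain $\Gamma$.* For $p\in\Gamma$, Lemma 2.4 gives $\|z_n-p\|\le\|y_n-p\|$, that is,
$$\tfrac12\|y_n-z_n\|^2\le\langle y_n-z_n,y_n-p\rangle.$$
Thus $p\in D_n$. The closed convex sets $K_n=D_n\cap Q_n$ therefore decrease and contain $\Gamma$. Put $K=\bigcap_nK_n$, and let $q=P_Kf(q)$ be given by Lemma 2.3.

**Step II:** *$x_n\to q$.* Put $u_n=P_{K_n}f(q)$. The numbers $d_n=\|f(q)-u_n\|$ are nondecreasing and at most $\|f(q)-q\|$. By (2.2), $\|u_m-u_n\|^2\le d_m^2-d_n^2$ for $m\ge n$. So $\{u_n\}$ converges to a point of $K$ that is no farther from $f(q)$ than $q$ is. This point must be $q$. Given $\varepsilon>0$, (2.3) now yields, for all large $n$,
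$$\|x_{n+1}-q\|\le\|f(x_n)-f(q)\|+\|u_n-q\|\le\max\{\|x_n-q\|,\varepsilon\}-\tfrac12(1-r)\varepsilon.$$
Lemma 2.1 gives $x_n\to q$, and hence $y_n\to q$.

**Step III:** *$q=P_\Gamma f(q)$.* Since $q\in D_n$, the Cauchy-Schwarz inequality gives
$$\gamma_n\alpha_n\|y_n-Uy_n\|=\gamma_n\|y_n-z_n\|\le\|y_n-q\|\to0.$$
Thus $Uq=q$. The point of $K$ nearest to $f(q)$ lies in $\Gamma\subset K$, so it equals $P_\Gamma f(q)$. ∎

We now prove the main theorem, which is [7, Theorem 3.2] with its step-size bound made explicit.

**Theorem 3.2.** *Let $S:C\to H$ be $\nu$-ism and $T:H\to2^H$ maximal monotone, with $\Gamma\ne\emptyset$. Let $f$ be a Meir-Keeler contraction on $C$ and $0<\lambda\le2\nu$. Take $\theta_n\ge0$ and $\alpha_n,\beta_n,\delta_n\in(0,1)$ with $\alpha_n+\beta_n+\delta_n=1$. Start from $x_0,x_1\in C$, and suppose that the iteration*
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=Uw_n,\\
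x_{n+1}=\alpha_nx_n+\beta_ny_n+\delta_nf(x_n),\quad n\ge1,
\end{cases}\tag{3.2}$$
*is well defined and satisfies*

(C1) $\ \frac{\theta_n}{\delta_n}\|x_n-x_{n-1}\|\to0$,

(C2) $\ \liminf_n\alpha_n\beta_n>0$,

(C3) $\ \delta_n\to0$ *and* $\sum_n\delta_n=\infty$.

*Then $\{x_n\}$ converges strongly to the unique fixed point $\bar x$ of $P_\Gamma\circ f$.*

*Proof.* Lemmas 2.3 and 2.4 provide $\bar x$. Translating the origin preserves the form of (3.2), so assume $\bar x=0$. Then $U0=0$, and by (2.1) the vector $u=f(0)$ satisfies
$$\langle u,q\rangle\le0,\quad\forall q\in\Gamma.\tag{3.3}$$
Fix $\varepsilon>0$, take $r$ from (2.3), and put
$$c=\tfrac12(1-r)\varepsilon,\qquad b_n=\max\{\|x_n\|,\varepsilon\},\qquad\eta_n=\|w_n-x_n\|.$$
Then $\eta_n/\delta_n\to0$ by (C1), and
$$\|x_n\|\le b_n,\qquad\|y_n\|\le b_n+\eta_n,\qquad\|f(x_n)-u\|\le rb_n.\tag{3.4}$$
Since $\varepsilon$ is arbitrary and $\sum\delta_n=\infty$, Lemma 2.1 reduces the theorem to the inequality
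$$\|x_{n+1}\|\le b_n-c\delta_n\quad\text{for all large }n.\tag{3.5}$$

Suppose that $\|x_{n+1}\|>b_n-c\delta_n$ for all $n$ in an infinite set $N$. From now on $n\in N$, and limits are taken along $N$. We have $\|x_{n+1}\|>\varepsilon/2$, so we may put $e_n=x_{n+1}/\|x_{n+1}\|$. By (3.2) and (3.4),
$$b_n-c\delta_n<\langle x_{n+1},e_n\rangle\le(1-\delta_n)b_n+\eta_n+\delta_n\big(rb_n+\langle u,e_n\rangle\big).$$
Rearranging and dividing by $\delta_n$ gives
$$\langle u,e_n\rangle+\frac{\eta_n}{\delta_n}>(1-r)b_n-c\ge c.\tag{3.6}$$

The left side of (3.6) is bounded. Hence $b_n$ is bounded on $N$, and by (3.4) so are $x_n$, $y_n$ and $f(x_n)$. Since $\delta_n\to0$,
$$\|\alpha_nx_n+\beta_ny_n\|=\|x_{n+1}-\delta_nf(x_n)\|\ge b_n-o(1).$$
Therefore
$$\begin{aligned}
\alpha_n\beta_n\|x_n-y_n\|^2&=(\alpha_n+\beta_n)\big(\alpha_n\|x_n\|^2+\beta_n\|y_n\|^2\big)-\|\alpha_nx_n+\beta_ny_n\|^2\\
&\le(b_n+\eta_n)^2-b_n^2+o(1)\to0.
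\end{aligned}$$
By (C2), $x_n-y_n\to0$. Consequently $w_n-Uw_n\to0$ and $x_{n+1}-w_n\to0$.

Along a subsequence, $w_n$ and $x_{n+1}$ thus have a common weak limit $q$, and $q\in\Gamma$ by Lemma 2.4. But (3.6) and $\|x_{n+1}\|>\varepsilon/2$ give, along this subsequence,
$$\langle u,q\rangle=\lim\|x_{n+1}\|\langle u,e_n\rangle\ge\frac{c\varepsilon}{2}>0,$$
contrary to (3.3). This proves (3.5) and the theorem. ∎

**Remark 3.3.** Inertia enters the proof only through $\|w_n-x_n\|=o(\delta_n)$, so any points $w_n\in C$ with this property may be used. In particular, the assumption $\sup_n\theta_n<1$ of [7] is not needed.

The next statement contains [7, Corollary 3.5].

**Corollary 3.4.** *Let $E\supset C$ be a closed convex subset of $H$, and let $V:E\to H$ be nonexpansive with $\emptyset\ne F(V)\subset C$. Replace $U$ by $V$ in (3.1) or (3.2), and keep the corresponding assumptions on $f$ and the parameter sequences. If $V$ is evaluated only in $E$ and $f$ only in $C$, then $\{x_n\}$ converges strongly to the unique fixed point of $P_{F(V)}\circ f$.*

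*Proof.* The two proofs use $S$ and $T$ only to know that $U$ is nonexpansive on a closed convex set and has a nonempty fixed point set contained in $C$. They apply unchanged, with Lemma 2.4(ii) used on $E$. ∎

## 4. Application and examples

**4.1. Application to the split feasibility problem.** Let $A$ be a nonzero bounded linear operator from $H$ to a real Hilbert space $H_2$, and let $Q\subset H_2$ be nonempty, closed and convex. The problem of Censor and Elfving [4] asks for a point of $\Omega=C\cap A^{-1}(Q)$. In this setting the iterates are automatically well defined.

**Theorem 4.1.** *Suppose that $\Omega\ne\emptyset$, $0<\lambda\le2/\|A\|^2$, and $f$ is a Meir-Keeler contraction on $C$. Generate $\{x_n\}$ from $x_0,x_1\in C$ by (3.2), with $U$ replaced by*
$$V=P_C\big(I-\lambda A^*(I-P_Q)A\big)$$
*and with parameter sequences as in Theorem 3.2, including (C1)–(C3). Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Omega\circ f$.*

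*Proof.* Put $R=I-P_Q$ and $S=A^*RA$. Adding two instances of (2.1) shows that $R$ is $1$-ism. Hence
$$\langle Sx-Sy,x-y\rangle\ge\|RAx-RAy\|^2\ge\|A\|^{-2}\|Sx-Sy\|^2.$$
The computation in Lemma 2.4(i) shows that $V:H\to C$ is nonexpansive. Clearly $\Omega\subset F(V)$. Conversely, if $x=Vx$ and $p\in\Omega$, then (2.1) gives $0\ge\langle Sx,x-p\rangle\ge\|RAx\|^2$, so $x\in\Omega$. All $x_n$ lie in $C$ by convexity, and Corollary 3.4 applies with $E=H$. ∎

**4.2. Examples.** The following examples explain our changes to the statements in [7]. In all of them $C=H$, $T=0$ and $\theta_n=0$.

**Example 4.2.** *The bound $\lambda\le2\nu$ in Theorem 3.2 is sharp.* Let $\lambda>2\nu$, $H=\mathbb R$, $Sx=x/\nu$ and $f=0$. Choose $\beta\in(2\nu/\lambda,1)$ and set
$$\beta_n=\beta,\qquad\delta_n=\frac{1-\beta}{n+1},\qquad\alpha_n=1-\beta-\delta_n.$$
Conditions (C1)–(C3) hold, and $x_{n+1}=(1-\delta_n-\beta\lambda/\nu)x_n$. Thus $|x_{n+1}|\ge(\beta\lambda/\nu-1)|x_n|$. The factor exceeds $1$, so $|x_n|\to\infty$ whenever $x_1\ne0$.

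**Example 4.3.** *Theorem 3.1 of [7] is false, whatever the step size.* Use (3.1) with the original sets (1.4). Let $H=\mathbb R$, $S=0$, $f(x)=x/2$ and $x_0=x_1=2$. Then $\Gamma=D_n=\mathbb R$, and the asserted limit is $0$. However, when $x_n>0$, formula (1.4) gives $Q_n=[x_n,\infty)$ and hence $x_{n+1}=x_n$. So $x_n=1$ for all $n\ge2$. If (1.4) is also used at $n=1$, the sequence is constantly $2$.

The induction in Step I of the proof in [7] would be valid for the sets
$$Q_n=\{z\in H:\langle f(x_{n-1})-x_n,x_n-z\rangle\ge0\},\quad n\ge2.\tag{4.1}$$
One might therefore suspect a misprint in (1.4). The last example shows that this change does not rescue the theorem.

**Example 4.4.** *With the sets (4.1), the hybrid iteration can cycle.* Let $H=\mathbb C\times\mathbb R$, regarded as Euclidean $\mathbb R^3$, and put
$$S(\zeta,t)=\big((1-i)\zeta,\,2t\big),\qquad f(\zeta,t)=\Big(\frac{1+i}{2}\,\zeta,\ \frac{t+3}{2}\Big).$$
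The operator $S$ is linear and $\langle Sx,x\rangle=\frac12\|Sx\|^2$, so $\nu=\frac12$. Also $\Gamma=\{0\}$, and $f$ is a contraction with constant $1/\sqrt2$. Take $\lambda=\frac34$, $\alpha_n=\frac89$ and $\gamma_n=\frac12$, so that
$$D_n=\{z\in H:\tfrac13\|Sx_n\|^2\le\langle Sx_n,x_n-z\rangle\}.$$
For $p_n=(i^n,1)$, direct computation gives
$$\langle Sp_n,p_n-p_{n+1}\rangle=2=\tfrac13\|Sp_n\|^2,\qquad f(p_n)-p_{n+1}=\tfrac12Sp_n,\qquad\langle Sp_{n-1},p_n-p_{n+1}\rangle=0.$$
If $x_n=p_n$, the first relation shows that $D_n=\{z:\langle Sp_n,z-p_{n+1}\rangle\le0\}$, and the second then gives $P_{D_n}f(x_n)=p_{n+1}$. If also $x_{n-1}=p_{n-1}$, the second and third give $p_{n+1}\in Q_n$, so $x_{n+1}=p_{n+1}$.

Start from $x_0=x_1=(i-1,-1)$. Then $x_2=f(x_1)=p_2$ and $Q_2=H$, so $x_3=p_3$. By induction, $x_n=p_n$ for all $n\ge2$, a cycle of period four.

## 5. Conclusion

For well-defined iterates and $0<\lambda\le2\nu$, we have shown the following.

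(i) Under (C1)–(C3), the Halpern-type theorem of [7] holds for every Meir-Keeler contraction and follows from the single estimate (3.6). The range of $\lambda$ cannot be enlarged.

(ii) The hybrid theorem of [7] fails with either (1.4) or (4.1), and holds with the nested sets of (3.1).

## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9**(2001), 3-11.

[2] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221-239.

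[5] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[6] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013**(2013), Article ID 942315.

[7] L.O. Jolaoso, M.A. Khamsi, O.T. Mewomo, C.C. Okeke, *On inertial type algorithms with generalized contraction mapping for solving monotone variational inclusion problems*, Fixed Point Theory, **22**(2021), no. 2, 685-712.

[8] Y. Kimura, K. Nakajo, *Viscosity approximations by the shrinking projection method in Hilbert spaces*, Comput. Math. Appl., **63**(2012), 1400-1408.

[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[10] A. Meir, E. Keeler, *A theorem on contraction mappings*, J. Math. Anal. Appl., **28**(1969), 326-329.

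[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591-597.

[13] R.S. Palais, *A simple proof of the Banach contraction principle*, J. Fixed Point Theory Appl., **2**(2007), 221-223.

[14] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods*, U.S.S.R. Comput. Math. Math. Phys., **4**(1964), no. 5, 1-17.

[15] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[16] T. Suzuki, *Moudafi's viscosity approximations with Meir-Keeler contractions*, J. Math. Anal. Appl., **325**(2007), 342-352.

[17] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276-286.

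[18] B. Tan, Z. Zhou, S. Li, *Strong convergence of modified inertial Mann algorithms for nonexpansive mappings*, arXiv:2001.07346.

[19] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory, **40**(1984), 301-309.

[20] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.
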